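# One Sparsity Pattern for Many Matrices: Uniform Guarantees for Randomized Matrix Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Radiotherapy planning replaces a dense $m\times n$ dose influence matrix $A$ by a sparse matrix within spectral distance $\tau$. The Randomized Minor-value Rectification (RMR) algorithm of Adeli et al. does this with $m+O(\sqrt{N\log N}\,\|A\|_1/\tau)$ entries, where $N=m+n$. That guarantee concerns one matrix, fixed before sampling. We prove that a single sampled pattern works for all matrices at once, provided the values on it are refitted. The error is controlled by an entropy-weighted row and column variance. In particular, the RMR pattern with $m+O(\sqrt N\,\|A\|_1/\tau)$ entries approximates every matrix dominated entrywise by $|A|$, except with probability $e^{-N}$. We also prove matching lower bounds. For $n\times n$ matrices and error $\rho n$, the smallest common pattern has $\Theta(n/\rho^2)$ entries for matrices with bounded entries. It has $\Theta(n\log(1/\rho)/\rho^2)$ entries when only the mean square of each row and column is bounded. Both counts are capped at $n^2$.

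## 1 Introduction

A radiotherapy plan assigns intensities $x\in\mathbb R^n$ to beamlets so that the dose $Ax\in\mathbb R^m$ covers a tumor and spares nearby organs. Planning amounts to solving

$$\text{minimize } f_0(Ax)+f_1(x)\quad\text{subject to } g(Ax)\le0,\ h(x)\le0. \tag{1}$$

The cost grows with the number of nonzero entries of $A$. Adeli, Tefagh, Jhanwar and Zarepisheh [3] therefore replace $A$ by a random sparse matrix $S$. Their Theorem 3.2 gives $\|A-S\|_2\le\tau$ with probability $1-\delta$. Its bound on the number of entries has order at least

$$m+\sqrt{N\log(N/\delta)}\,\|A\|_1/\tau .$$

In practice $A$ may be one of many relevant matrices, because anatomy changes between sessions and robust planning considers whole families of scenarios. A common sparsity pattern would let these problems share their storage layout and symbolic factorizations. A guarantee for a fixed matrix does not provide such a pattern. Indeed, rescaling the sampled entries fails completely on a matrix supported on the unsampled positions.

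We show that the sampled positions nevertheless suffice, if the values placed on them are fitted to the matrix. Theorem 3.2 below proves this for every scheme based on independent draws, simultaneously for all real matrices. Corollary 3.3 strengthens the theorem of [3] in two ways. It replaces $\sqrt{N\log(N/\delta)}$ by $\sqrt{N+\log(1/\delta)}$, and it covers a continuum of matrices instead of one. Corollary 3.4 gives uniform versions of the other leading sampling bounds, with no loss in their order. Theorem 3.5 shows that the entropy weight in our estimate is necessary, however the pattern is chosen.

## 2 Related Work

Entrywise sampling was introduced by Achlioptas and McSherry [1]. For a fixed matrix, Arora, Hazan and Kale [4] obtain $O(\sqrt N\|A\|_1/\tau)$ entries with exponentially small failure probability. Removing the logarithm of [3] for a single matrix is therefore not new. Drineas and Zouzias [9] give a bound in terms of the Frobenius norm. Achlioptas, Karnin and Liberty [2] and Braverman et al. [6] exploit row and column $\ell_1$ norms. All of these results fix the matrix before sampling.

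The closest uniform result is due to Bhattacharjee et al. [5]. They show that one pattern with $O(n/\rho^2)$ entries gives error $\rho n$ for all *positive semidefinite* matrices with entries in $[-1,1]$. For general bounded matrices $B$ they use $\widetilde O(n/\rho^4)$ entries and obtain error $\rho\max(n,\|B\|_*)$, which can be as large as $\rho n^{3/2}$. Their method reads only the sampled entries. By reading the whole matrix, we obtain error $\rho n$ with $O(n/\rho^2)$ entries for all bounded matrices. Lemma 3.7 shows that looking outside the pattern is unavoidable.

By duality, our question concerns matrices of small nuclear norm that vanish on a sample. Related generalization bounds appear in matrix completion [10, 15]. Our proof uses multiplicative weights [11], sample compression [14] and the double-sample argument [16]. Approximating convex combinations at several scales is familiar from work on restricted isometries [12]. Burstein, Iosevich and Krause [7, 8] use replayable records of entropic updates for such approximations, and theirs is the closest method to our Lemma A.3. That lemma uses position-dependent tolerances to obtain a logarithmically discounted loss, which is what makes our bounds sharp.

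**Notations.** A *line* is a row or a column, so there are $N=m+n$ lines. A *pattern* $\Omega$ is a set of positions. We write $\operatorname{dist}(B,\Omega)$ for the minimum of $\|B-S\|_2$ over matrices $S$ that vanish outside $\Omega$. The matrix norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_F,\|\cdot\|_*$ are the entrywise $\ell_1$, spectral, Frobenius and nuclear norms. Absolute values and inequalities of matrices are entrywise. The numerical sparsity $\operatorname{ns}(A)$ is the maximum of $\|a\|_1^2/\|a\|_2^2$ over nonzero lines $a$ of $A$. Logarithms are natural, and $\log_+=\max(\log,0)$.

## 3 Algorithm Description

A *sampling scheme* consists of a set $F$ of positions that are always kept, together with independent draws $X_1,\dots,X_s$. Each draw is either a position outside $F$ or a blank, and the draws may have different distributions. This includes independent coin flips, sampling with replacement, and the row-by-row sampling of RMR.

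---

**Algorithm 1** Sample and Refit

**input** a sampling scheme, followed by any number of matrices $B$
**output** a sparse matrix $S$ for each $B$, all on the same pattern

1. Draw $X_1,\dots,X_s$ once. Let $\Omega$ consist of $F$ and the drawn positions.
2. For each $B$, return a minimizer of $\|B-S\|_2$ over $S$ supported on $\Omega$. If $B\ge0$, also require $S\ge0$.

---

Step 2 is a semidefinite program and can be solved to any prescribed accuracy in polynomial time.

For a position $\alpha\notin F$, let $p_\alpha=\sum_r\mathbb P\{X_r=\alpha\}$ and $v_\alpha=b_\alpha^2/p_\alpha$. Here $0/0=0$, and $b^2/0=\infty$ for $b\ne0$. Put $v_\alpha=0$ on $F$. Define $\sigma_*(B)=\max_\alpha\sqrt{v_\alpha}$ and

$$\nu(B)=\inf\Big\{\nu>0:\ \sum_{\alpha\in\text{line}}\frac{v_\alpha}{\nu^2}\log\Big(e+\frac{Nv_\alpha}{\nu^2}\Big)\le1\ \text{ for every line}\Big\}. \tag{2}$$

Without the logarithm, $\nu(B)^2$ would be the usual variance parameter in the matrix Bernstein inequality. The logarithm is bounded when the variance is spread evenly over order $N$ positions.

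**Lemma 3.1.**

(a) *If every $v_\alpha$ is at most $M$ and every line sum of $v$ is at most $V>0$, then $\nu(B)^2\le V\log(e+NM/V)$.*

(b) *We always have $\sigma_*(B)^2\log N\le2\nu(B)^2$.*

The following is our main result. All proofs are in Appendix A.

**Theorem 3.2** (Uniform absolute $\ell_2$-norm error). *There is an absolute constant $C$ such that, for every sampling scheme and every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For **every** $B\in\mathbb R^{m\times n}$ there is a matrix $S$ supported on $\Omega$ with*

$$\|B-S\|_2\le C\Big(\nu(B)+\sigma_*(B)\sqrt{\log(eN/\delta)}\Big).$$

*If $B\ge0$, then $S$ can be chosen nonnegative.*

Taking $\delta=1/N$ and using Lemma 3.1(b), we obtain with probability at least $1-1/N$ that

$$\operatorname{dist}(B,\Omega)\le4C\,\nu(B)\qquad\text{for all }B. \tag{3}$$

RMR with threshold $\epsilon$ keeps the entries with $|a_{ij}|>\epsilon$. If the other entries of row $i$ have total magnitude $\Sigma_i$, it draws $\lceil\Sigma_i/\epsilon\rceil$ of them independently, with probabilities proportional to their magnitudes.

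**Corollary 3.3** (The RMR pattern). *Let $\tau>0$, and let $\Omega$ be the pattern sampled by RMR from $A$ with*

$$\epsilon=\frac{\tau}{3C\sqrt{N+\log(1/\delta)}}.$$

(a) *We always have $|\Omega|\le m+3C\sqrt{N+\log(1/\delta)}\,\|A\|_1/\tau$.*

(b) *With probability at least $1-\delta$, Algorithm 1 has error at most $\tau$ on every $B$ that satisfies $b_{ij}^2\le\epsilon|a_{ij}|$ wherever $|a_{ij}|\le\epsilon$. This includes every $B$ with $|B|\le|A|$.*

*If the small entries of all rows are sampled as one pool, the term $m$ becomes $1$.*

**Corollary 3.4** (Other sampling rules). *Let $K=4C^2\log(eN/\delta)$, and include each position independently with probability $\min(1,\pi_{ij})$. In each case below, with probability at least $1-\delta$, Algorithm 1 has error at most $\tau$ on the whole stated class.*

(a) *Take $\pi_{ij}=K(\|A_{i:}\|_2^2+\|A_{:j}\|_2^2)/\tau^2$, so that $\mathbb E|\Omega|\le KN\|A\|_F^2/\tau^2$. The class consists of all $B$ whose lines have Euclidean norms at most those of the corresponding lines of $A$.*

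(b) *Take $\pi_{ij}=K|a_{ij}|(\|A_{i:}\|_1+\|A_{:j}\|_1)/\tau^2$, so that $\mathbb E|\Omega|\le2K\operatorname{ns}(A)\|A\|_F^2/\tau^2$. The class consists of all $B$ with $|B|\le|A|$.*

In part (a), the pattern is chosen from $N$ numbers alone, without seeing any individual entry.

We next show that the logarithm in (2) has the correct order at every level of concentration. Let $\mathcal B_k$ be the set of $n\times n$ matrices with entries in $[-1,1]$ and at most $k$ nonzero entries in each line.

**Theorem 3.5** (Optimality). *For $2\le k\le n$ and $1\le s\le n^2/8$,*

$$\min_{|\Omega|\le s}\ \max_{B\in\mathcal B_k}\operatorname{dist}(B,\Omega)=\Theta\left(\min\Big\{k,\ n\sqrt{\frac{k\log(en/k)}{s}}\Big\}\right),$$

*with absolute implied constants. The upper bound is attained by $s$ uniform draws with probability at least $1-1/N$.*

**Corollary 3.6** (Smallest common patterns). *Let $n\ge2$ and $0<\rho\le1/20$. The smallest pattern with $\operatorname{dist}(B,\Omega)\le\rho n$ for all $B$ in a class has size*

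(a) *$\Theta(\min\{n^2,\ n/\rho^2\})$ for the $n\times n$ matrices with entries in $[-1,1]$;*

(b) *$\Theta(\min\{n^2,\ n\log(1/\rho)/\rho^2\})$ for the $n\times n$ matrices whose lines have Euclidean norm at most $\sqrt n$.*

The lower bound in (a) also follows from [5]. The next lemma explains why Step 2 cannot be replaced by rescaling.

**Lemma 3.7** (Refitting is necessary). *Let $|\Omega|\le n^2/2$, and let $T$ map $n\times n$ matrices to matrices supported on $\Omega$. If $T$ is linear, or depends only on the entries in $\Omega$, then $\|B-T(B)\|_2\ge n/2$ for some $B\in\mathcal B_n$.*

*Remark* 3.8. On the event of Corollary 3.3, $\|Bx-Sx\|_2\le\tau\|x\|_2$ for every admissible $B$ and every $x$. Both the matrix and the plan in (1) may therefore depend on the sample and on earlier solutions.

Table 1 compares the guarantees when the failure probability is polynomially small in $N$.

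Table 1: Comparison of guarantees, omitting absolute constants.

| Method | Number of entries | Matrices covered |
|---|---|---|
| RMR [3] | $m+\sqrt{N\log N}\,\lVert A\rVert_1/\tau$ | $A$ |
| AHK06 [4] | $\sqrt N\,\lVert A\rVert_1/\tau$ | $A$ |
| **Corollary 3.3**, pooled | $1+\sqrt N\,\lVert A\rVert_1/\tau$ | all $\lvert B\rvert\le\lvert A\rvert$ |
| DZ11 [9] | $N\log N\,\lVert A\rVert_F^2/\tau^2$ | $A$ |
| **Corollary 3.4(a)** | $N\log N\,\lVert A\rVert_F^2/\tau^2$ | all $B$ with no larger line norms |
| BKKS21 [6], $m\ge n$ | $\log N\,\big(\operatorname{ns}(A)\lVert A\rVert_F^2/\tau^2+\sqrt{n\operatorname{ns}(A)}\,\lVert A\rVert_F/\tau\big)$ | $A$ |
| **Corollary 3.4(b)** | $\log N\,\operatorname{ns}(A)\lVert A\rVert_F^2/\tau^2$ | all $\lvert B\rvert\le\lvert A\rvert$ |

## 4 Limitations and Broader Impacts

These results are theoretical, and we report no experiments or clinical findings. The proof gives $C=6\cdot10^4$, which we have not optimized, so the comparisons concern orders of growth. Refitting is slower than the rescaling in RMR, and it need not preserve row sums or unbiasedness. We do not improve the separate row-wise estimates of [3]. A common pattern could be useful in adaptive and robust planning, but that would require a faster fitting procedure.

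## 5 Conclusion

The positions sampled to approximate one matrix also support approximations of a large family of matrices, at the same order of sparsity. One entropy-weighted variance bound gives this for RMR and for the other sampling rules in Table 1. It also determines the optimal size of a common pattern for bounded matrices and for matrices with bounded line norms.

## References

[1] D. Achlioptas and F. McSherry. Fast computation of low rank matrix approximations. STOC, 2001.

[2] D. Achlioptas, Z. Karnin, and E. Liberty. Near-optimal entrywise sampling for data matrices. NeurIPS, 2013.

[3] S. Adeli, M. Tefagh, G. Jhanwar, and M. Zarepisheh. Randomized sparse matrix compression for large-scale constrained optimization in cancer radiotherapy. NeurIPS, 2024.

[4] S. Arora, E. Hazan, and S. Kale. A fast random sampling algorithm for sparsifying matrices. APPROX–RANDOM, 2006.

[5] R. Bhattacharjee, G. Dexter, C. Musco, A. Ray, S. Sachdeva, and D. P. Woodruff. Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. ITCS, 2024. arXiv:2305.05826.

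[6] V. Braverman, R. Krauthgamer, A. Krishnan, and S. Sapir. Near-optimal entrywise sampling of numerically sparse matrices. COLT, 2021.

[7] W. Burstein, A. Iosevich, and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

[8] W. Burstein, A. Iosevich, and B. Krause. A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems. arXiv:2610.39025, 2026.

[9] P. Drineas and A. Zouzias. A note on element-wise matrix sparsification via a matrix-valued Bernstein inequality. *Inf. Process. Lett.*, 111, 2011.

[10] R. Foygel, R. Salakhutdinov, O. Shamir, and N. Srebro. Learning with the weighted trace-norm under arbitrary sampling distributions. NeurIPS, 2011.

[11] Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. *Games Econ. Behav.*, 29, 1999.

[12] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. SODA, 2016.

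[13] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 31, 1979.

[14] N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.

[15] N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. COLT, 2005.

[16] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16, 1971.

## A Proofs

### A.1 Proof of Lemma 3.1

*Proof.* For (a), take $\nu^2=V\log(e+NM/V)$, which is at least $V$. Every logarithm in (2) is then at most $\log(e+NM/V)$, so every line sum in (2) is at most $1$.

For (b), we may assume $0<\nu(B)<\infty$. The number $q=\sigma_*(B)^2/\nu(B)^2$ satisfies $q\log(e+Nq)\le1$. If $q\ge N^{-1/2}$, this gives $q\log N\le2$. Otherwise $q\log N\le N^{-1/2}\log N\le1$. $\square$

### A.2 Proof of Theorem 3.2

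We use Grothendieck's inequality in its dual form, with Krivine's bound $K_G<2$, and two lemmas.

**Theorem A.1** (Grothendieck's inequality [13]). *If $u_i$ and $u'_j$ are finitely many vectors in a Euclidean unit ball, then the matrix $(\frac12\langle u_i,u'_j\rangle)$ is a convex combination of matrices $(\xi_i\xi'_j)$ with $\xi_i,\xi'_j\in\{-1,1\}$.*

**Lemma A.2.** *Let $\lambda\ge1$, $w>0$ and $L(y)=\lambda+\log_+(y^2/w)$. For $x,y\ge0$,*

$$xy\le\frac{y^2}{L(y)}+4x^2L(x).$$

*Proof.* This is clear if $x\le y/L(y)$. Otherwise $y<xL(y)$, so $xy\le x^2L(y)$ and

$$L(y)\le L(x)+2\log L(y)\le L(x)+\tfrac34L(y).$$

Hence $L(y)\le4L(x)$. $\square$

The second lemma bounds the positive part of every convex combination that is nonpositive on the sample.

**Lemma A.3.** *Let $D$ be a finite set and let $X_1,\dots,X_s$ be independent draws, each an element of $D$ or a blank. Put $p_\alpha=\sum_r\mathbb P\{X_r=\alpha\}$. Let $\lambda,\mu\ge1$, let $H\subset[-1,1]^D$ satisfy $1\le|H|\le e^\mu$, and let $w_\alpha>0$ satisfy $\sum_\alpha w_\alpha\le\mu$. Write $L_\alpha(y)=\lambda+\log_+(y^2/w_\alpha)$.*

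*With probability at least $1-2e^{-4\lambda\mu}$, every $f\in\operatorname{conv}H$ that is nonpositive at all drawn points satisfies*

$$\sum_{\alpha\in D}\frac{y_\alpha^2}{L_\alpha(y_\alpha)}\le1130\,\mu,\qquad\text{where } y_\alpha=\sqrt{p_\alpha}\,\max(f(\alpha),0).$$

*Proof.* For $k\ge0$, set $\omega_k=2^{-k}/\lambda$ and $D_k=\{\alpha:p_\alpha\omega_k\ge w_\alpha\}$. Only finitely many $D_k$ are nonempty. For $\alpha\in D_k$, define

$$\kappa_{k\alpha}=\frac{w_\alpha}{p_\alpha\omega_k},\qquad \ell_{k\alpha}=\lambda+\log\frac1{\kappa_{k\alpha}},\qquad \eta_{k\alpha}=\sqrt{\omega_k\ell_{k\alpha}}.$$

Sums involving these quantities run over pairs with $\alpha\in D_k$. For fixed $\alpha$, the numbers $\kappa_{k\alpha}$ double with $k$ and are at most $1$. Thus $\sum_k\kappa_{k\alpha}^2\le\sum_k\kappa_{k\alpha}\le2$.

*Step 1: reduction to level sets.* Define

$$T_k(f)=\{\alpha\in D_k:f(\alpha)>2\eta_{k\alpha}\},\qquad g_f=\sum_k\omega_k\mathbf 1_{T_k(f)}.$$

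Then $0\le g_f\le2$, and we set $g_f=0$ on blanks. We claim that

$$y_\alpha^2/L_\alpha(y_\alpha)\le10\big(p_\alpha g_f(\alpha)+w_\alpha\big). \tag{4}$$

Assume $y_\alpha>0$ and put $\omega=f(\alpha)^2/(5L_\alpha(y_\alpha))\le\omega_0$. Choose $k$ with $\omega/2<\omega_k\le\omega$. The left side of (4) is at most $10p_\alpha\omega_k$. If $\alpha\notin D_k$, this is at most $10w_\alpha$. If $\alpha\in D_k$, then $p_\alpha\omega_k\le y_\alpha^2$ gives $\ell_{k\alpha}\le L_\alpha(y_\alpha)$. Hence $4\eta_{k\alpha}^2<f(\alpha)^2$, so $\alpha\in T_k(f)$ and $g_f(\alpha)\ge\omega_k$. This proves (4).

*Step 2: short records.* A *$k$-record* is an integer array $z=(z_{j\alpha})$ indexed by $j\le k$ and $\alpha\in D_j$. Its length is $|z|=\sum\ell_{j\alpha}|z_{j\alpha}|$. Its support is the set of $\alpha$ for which some $z_{j\alpha}\ne0$. It determines a distribution on $H$, a function and a set:

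$$Q_z(\varphi)\propto\exp\Big(\sum_{j,\alpha}z_{j\alpha}\eta_{j\alpha}\varphi(\alpha)\Big),\qquad f_z=\mathbb E_{Q_z}\varphi,\qquad R_k(z)=\{\alpha\in D_k:f_z(\alpha)>\eta_{k\alpha}\}.$$

We claim that for every $W\subset D$ and $f\in\operatorname{conv}H$ there are $k$-records $z^k$, supported in $W$, with

$$|f_{z^k}(\alpha)-f(\alpha)|\le\eta_{k\alpha}\ \text{ on }W\cap D_k,\qquad\sum_{k\ge0}\omega_k|z^k|\le4\mu. \tag{5}$$

Write $f=\mathbb E_P\varphi$. Start from $z=0$ and run stages $k=0,1,\dots$ in order. In stage $k$, while some $\alpha\in W\cap D_k$ has $|f_z(\alpha)-f(\alpha)|>\eta_{k\alpha}$, add $\xi=\operatorname{sign}(f(\alpha)-f_z(\alpha))$ to $z_{k\alpha}$. With $\eta=\eta_{k\alpha}$, this decreases the relative entropy $\mathrm{KL}(P\|Q_z)$ by

$$\xi\eta f(\alpha)-\log\mathbb E_{Q_z}e^{\xi\eta\varphi(\alpha)}\ge\eta|f(\alpha)-f_z(\alpha)|-\frac{\eta^2}2\ge\frac{\eta^2}2,$$

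by Hoeffding's lemma. The relative entropy starts at most $\mu$ and stays nonnegative. So each stage ends, and $\sum_{j,\alpha}\omega_j\ell_{j\alpha}|z_{j\alpha}|\le2\mu$. Let $z^k$ be the record after stage $k$. Since $\sum_{k\ge j}\omega_k=2\omega_j$, we obtain (5).

*Step 3: counting records.* Let $X'_1,\dots,X'_s$ be an independent copy of the draws, and let $W$ be the set of points drawn in either sample. Distinct points require distinct draws, so $\mathbb P\{I\subset W\}\le\prod_{\alpha\in I}2p_\alpha$ for every $I\subset D$. Also,

$$\sum_{a\in\mathbb Z\setminus\{0\}}e^{-3\ell_{j\alpha}|a|}\le\frac{2\kappa_{j\alpha}^3}{e^3-1}\le\frac{\kappa_{j\alpha}^2}8.$$

Summing over all $k$-records, and using $e^x-1\le2x$ on $[0,1]$, gives

$$\sum_z\mathbb P\{\operatorname{supp}z\subset W\}\,e^{-3|z|}\le\prod_\alpha\Big(1+2p_\alpha\Big[\prod_{j\le k}\Big(1+\frac{\kappa_{j\alpha}^2}8\Big)-1\Big]\Big)\le e^{\beta_k}, \tag{6}$$

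where $\beta_k=\sum_{j\le k}\sum_\alpha p_\alpha\kappa_{j\alpha}^2$. Moreover,

$$\sum_k\omega_k\beta_k=2\sum_\alpha w_\alpha\sum_j\kappa_{j\alpha}\le4\mu. \tag{7}$$

Put $M_k(z)=2(3|z|+\beta_k+4\lambda\mu+k+1)$. Call $(k,z)$ *bad* if $\operatorname{supp}z\subset W$, no $X_r$ lies in $R_k(z)$, and at least $M_k(z)$ of the $X'_r$ lie in $R_k(z)$.

Condition on the unordered pairs $\{X_r,X'_r\}$. They determine $W$, and their orders are independent and uniform. For $(k,z)$ to be bad, at least $M_k(z)$ pairs must have exactly one member in the fixed set $R_k(z)$, and that member must come second in every such pair. The conditional probability is at most $2^{-M_k(z)}\le e^{-M_k(z)/2}$. By (6), a bad pair exists with probability at most

$$\sum_{k\ge0}e^{-4\lambda\mu-k-1}\le e^{-4\lambda\mu}.$$

Suppose there is no bad pair, and let $f\in\operatorname{conv}H$ be nonpositive on the first sample. Take the records from (5). The set $R_k(z^k)$ contains no $X_r$, and it contains every $X'_r$ that lies in $T_k(f)$. By (5) and (7),

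$$\sum_rg_f(X'_r)\le\sum_k\omega_kM_k(z^k)\le2(12\mu+4\mu+8\mu+4/\lambda)\le56\mu. \tag{8}$$

*Step 4: removing the second sample.* Let $\mathcal E$ be the event that some $f\in\operatorname{conv}H$, nonpositive on the first sample, has $G:=\sum_\alpha p_\alpha g_f(\alpha)>112\mu$. Condition on a first sample in $\mathcal E$ and fix such an $f$. The left side of (8) has mean $G$ and variance at most $2G$. By Chebyshev's inequality, it exceeds $G/2>56\mu$ with probability at least $1-8/G\ge1/2$. In that case a bad pair exists. Hence $\mathbb P(\mathcal E)\le2e^{-4\lambda\mu}$. Outside $\mathcal E$, summing (4) gives the bound $10(112+1)\mu$. $\square$

We now prove Theorem 3.2.

*Proof.* Put $t=\log(eN/\delta)$. For $1\le h\le N$, let $\lambda(h)=\log(eN/h)$ and $\mu(h)=\max\{h,t/\lambda(h)\}$.

*Step 1: an event independent of $B$.* A *labelled set* is a set $U$ of $h$ lines with positive integer labels $n_i$ satisfying $\sum_{i\in U}n_i\le2h$. The number of labelled sets of size $h$ is $\binom Nh\binom{2h}h\le e^{3h\lambda(h)}$.

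Let $D(U)$ be the set of positions outside $F$ whose row and column both lie in $U$. For the position $\alpha$ where lines $i$ and $j$ meet, set

$$w_\alpha=\mu(h)\,n_in_j/h^2.$$

The sum of the row labels times the sum of the column labels is at most $h^2$, so $\sum_\alpha w_\alpha\le\mu(h)$. Let $H$ consist of the functions $\alpha\mapsto\xi_i\xi_j$ with $\xi\in\{-1,1\}^U$, so that $|H|\le2^h\le e^{\mu(h)}$.

Apply Lemma A.3 with parameters $\lambda(h)$ and $\mu(h)$, treating draws outside $D(U)$ as blanks. Its conclusion holds for all labelled sets, except with probability at most

$$\sum_{h=1}^N2e^{3h\lambda(h)-4\lambda(h)\mu(h)}\le2Ne^{-t}\le\delta.$$

Assume from now on that it holds. The rest of the proof is deterministic.

*Step 2: duality.* First let $B\ge0$. The claim is trivial if its right side is infinite. If that side is zero, then $B$ is supported on $F$ and we take $S=B$. Otherwise, scale $B$ so that $\nu(B)+\sigma_*(B)\sqrt t=1$. Then

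$$v_\alpha\le1/t,\qquad\sum_{\alpha\in\text{line}}v_\alpha\log(e+Nv_\alpha)\le1\ \text{ for every line}. \tag{9}$$

By separation, the spectral distance from $B$ to the closed convex cone of nonnegative matrices supported on $\Omega$ equals

$$\max\{\langle B,Z\rangle:\ \|Z\|_*\le1,\ Z\le0\text{ on }\Omega\}.$$

Fix such a $Z$. Its singular value decomposition gives one vector $u_i$ per line, with $Z_\alpha=\langle u_i,u_j\rangle$ and $\sum_i\|u_i\|_2^2\le2$. Put $\gamma_i=\|u_i\|_2^2+1/N$, so that $\sum_i\gamma_i\le3$. Number the lines so that $\gamma_1\ge\dots\ge\gamma_N$.

By Theorem A.1, the function $f(\alpha)=Z_\alpha/(2\sqrt{\gamma_i\gamma_j})$ restricts to an element of $\operatorname{conv}H$ on every $D(U)$. It is nonpositive on $\Omega$. With $y_\alpha=\sqrt{p_\alpha}\max(f(\alpha),0)$, we have

$$\langle B,Z\rangle\le2\sum_{\alpha\notin F}\sqrt{v_\alpha\gamma_i\gamma_j}\;y_\alpha. \tag{10}$$

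*Step 3: grouping the positions.* Let $h_0$ be the largest $h\le N$ with $h\lambda(h)\le t$. It exists because $h=1$ qualifies. Set $h_k=\min(2^kh_0,N)$, stopping as soon as $h_k=N$. Write $U_k=\{1,\dots,h_k\}$, $\lambda_k=\lambda(h_k)$ and $\mu_k=\mu(h_k)$. Then $\mu_0=t/\lambda_0$, and $\mu_k=h_k$ for $k\ge1$. The sets $E_0=D(U_0)$ and $E_k=D(U_k)\setminus D(U_{k-1})$ partition the positions outside $F$.

Define $\theta_0=1/\mu_0$, and $\theta_k=\gamma_{h_{k-1}}$ for $k\ge1$. Since the $\gamma_i$ decrease and the $h_{k-1}$ double,

$$\sum_k\theta_k\mu_k\le1+2\sum_{k\ge1}h_{k-1}\gamma_{h_{k-1}}\le1+4\sum_i\gamma_i\le13. \tag{11}$$

Label $U_k$ by $n_i=\lceil h_k\gamma_i/3\rceil$. These labels sum to at most $2h_k$. For $\alpha\in E_k$, let $w_\alpha$ and $L_\alpha$ be those of this labelled set, and put $x_\alpha=\sqrt{v_\alpha\gamma_i\gamma_j}/\theta_k$. Since $w_\alpha\ge\mu_k\gamma_i\gamma_j/9$,

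$$\frac{x_\alpha^2}{w_\alpha}\le\frac{9v_\alpha}{\theta_k^2\mu_k}. \tag{12}$$

The summand in (10) is $\theta_kx_\alpha y_\alpha$. Lemma A.2, Step 1 and (11) give

$$\langle B,Z\rangle\le2\Big(1130\cdot13+4\sum_k\sum_{\alpha\in E_k}\theta_kx_\alpha^2L_\alpha(x_\alpha)\Big). \tag{13}$$

*Step 4: the remaining sum.* On $E_0$, (9) and (12) give $x_\alpha^2/w_\alpha\le9v_\alpha\mu_0\le9$, so $L_\alpha(x_\alpha)\le4\lambda_0$. Hence

$$\theta_0x_\alpha^2L_\alpha(x_\alpha)\le4tv_\alpha\gamma_i\gamma_j\le4\gamma_i\gamma_j.$$

Each position pairs a row with a column, so these terms sum to at most $4(3/2)^2=9$.

Now let $k\ge1$, and let $\alpha\in E_k$ have lines $i<j$. Then $h_{k-1}<j\le h_k$, so $\gamma_j\le\theta_k$ and $\theta_kx_\alpha^2\le v_\alpha\gamma_i$. Since $\theta_k\ge1/N$, (12) gives $x_\alpha^2/w_\alpha\le9(Nv_\alpha)(N/h_k)$. Therefore

$$L_\alpha(x_\alpha)\le5\log(e+Nv_\alpha)+2\log(N/j).$$

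Distinguishing whether $Nv_\alpha\ge\sqrt{N/j}$, we find

$$v_\alpha\log\frac Nj\le2v_\alpha\log(e+Nv_\alpha)+\frac1N\sqrt{\frac Nj}\,\log\frac Nj.$$

For fixed $i$, distinct positions have distinct $j$. The last term therefore sums to at most $\int_0^1x^{-1/2}\log(1/x)\,dx=4$. By (9), all positions in $\bigcup_{k\ge1}E_k$ with first line $i$ contribute at most $\gamma_i\big(5+2(2+4)\big)=17\gamma_i$. Summing over $i$ gives at most $51$.

Thus (13) is at most $2(14690+240)<3\cdot10^4$, which proves the theorem for $B\ge0$. For general $B$, apply this to its positive and negative parts and subtract the two approximations. Neither part has larger $\nu$ or $\sigma_*$ than $B$, so $C=6\cdot10^4$ suffices. $\square$

### A.3 Proof of Corollary 3.3

*Proof.* Row $i$ has at most $(\|A_{i:}\|_1-\Sigma_i)/\epsilon$ kept entries and at most $\Sigma_i/\epsilon+1$ draws. This proves (a).

Outside $F$ we have $p_{ij}\ge|a_{ij}|/\epsilon$, so every $B$ in (b) has $v_{ij}\le\epsilon^2$. Lemma 3.1(a), with $M=\epsilon^2$ and $V=N\epsilon^2$, gives $\nu(B)\le\epsilon\sqrt{2N}$. Since $\log(eN)\le N$, Theorem 3.2 bounds the error by

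$$C\epsilon\big(\sqrt{2N}+\sqrt{N+\log(1/\delta)}\big)\le\tau.$$

The pooled scheme makes $\lceil\sum_i\Sigma_i/\epsilon\rceil$ draws and satisfies the same bound on $p_{ij}$. $\square$

### A.4 Proof of Corollary 3.4

*Proof.* Let $F=\{\pi_{ij}\ge1\}$, and give each other position its own draw, so that $p_{ij}=\pi_{ij}$. Summing the $\pi_{ij}$ gives the size bounds.

In a nonzero row $i$ of $A$, we have $v_{ij}\le\tau^2b_{ij}^2/(K\|A_{i:}\|_2^2)$ in case (a), and $v_{ij}\le\tau^2|a_{ij}|/(K\|A_{i:}\|_1)$ in case (b). Zero rows contribute nothing, and columns are symmetric. So every line sum of $v$ is at most $\tau^2/K$. Apply Lemma 3.1(a) with $M=V=\tau^2/K$ and note that $e+N\le eN$. Theorem 3.2 then bounds the error by $2C\tau\sqrt{\log(eN/\delta)/K}=\tau$. $\square$

### A.5 Proof of Theorem 3.5

*Proof.* Put $p=s/n^2$ and $\Lambda=\log(en/k)$. The spectral norm is at most the largest $\ell_1$ norm of a line, so $S=0$ has error at most $k$. For $s$ uniform draws, Lemma 3.1(a) with $M=1/p$ and $V=k/p$ gives

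$$\nu(B)^2\le(k/p)\log(e+2n/k)\le2k\Lambda/p.$$

Now (3) gives the upper bound.

For the lower bound, we find an empty rectangle by the Kővári–Sós–Turán averaging argument. Let $|\Omega|\le s$ and $r=\lfloor\min\{k/2,\Lambda/(8p)\}\rfloor$. Then $1\le r\le n/2$ and $r\ge\frac1{16}\min\{k,\Lambda/p\}$.

At least $n/2$ columns contain at most $2pn$ positions of $\Omega$. A uniformly random set of $r$ rows avoids all these positions in a given such column with probability at least

$$(1-4p)^r\ge e^{-8pr}\ge k/(en).$$

Hence some rectangle with $r$ rows and $\lceil k/(2e)\rceil$ columns is disjoint from $\Omega$. Its indicator $B$ lies in $\mathcal B_k$. For every $S$ supported on $\Omega$, the matrix $B-S$ contains this all-ones submatrix. Therefore

$$\operatorname{dist}(B,\Omega)\ge\sqrt{\frac{rk}{2e}}\ge\frac1{10}\min\Big\{k,\ n\sqrt{\frac{k\Lambda}s}\Big\}. \tag{14}$$

$\square$

### A.6 Proof of Corollary 3.6

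*Proof.* The full pattern always works, and the empty pattern fails on the all-ones matrix. Part (a) follows from the upper bound in Theorem 3.5 and from (14), both with $k=n$.

For the upper bound in (b), delete the entries of magnitude greater than $2/\rho$. They have total magnitude at most $\rho n/2$ in each line, so this costs at most $\rho n/2$ in spectral norm. Use $dn$ uniform draws. For the remaining matrix $B'$, Lemma 3.1(a) applies with $V=n^2/d$ and $M=4n/(d\rho^2)$, and gives

$$\nu(B')^2\le(n^2/d)\log(e+8/\rho^2).$$

By (3), some $d=O(\rho^{-2}\log(1/\rho))$ suffices.

For the lower bound, suppose a pattern of size $s\le n^2/8$ works. Let $k=\max\{2,\lceil400\rho^2n\rceil\}\le n$. The class contains $\sqrt{n/k}\,\mathcal B_k$, so (14) gives

$$\rho n\ge\frac1{10}\min\Big\{\sqrt{nk},\ n^{3/2}\sqrt{\log(en/k)/s}\Big\}.$$

Since $\sqrt{nk}\ge20\rho n$, we must have $s\ge n\log(en/k)/(100\rho^2)$. Together with $s\le n^2/8$, this forces $400\rho^2n\ge1$, and hence $k\le800\rho^2n$. Thus

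$$\log(en/k)\ge\max\{1,\log(e/(800\rho^2))\},$$

which is at least an absolute constant times $\log(1/\rho)$. $\square$

### A.7 Proof of Lemma 3.7

*Proof.* Let $B_0$ be the indicator of the complement of $\Omega$. Testing against constant vectors gives $\|B_0\|_2\ge n/2$. If $T$ depends only on the entries in $\Omega$, then $T(B_0)=T(-B_0)$. One of these two inputs therefore has error at least $\|B_0\|_2$.

Now suppose $T$ is linear. Let $P$ and $Q$ be independent uniformly random diagonal sign matrices, and put $B=PB_0Q$. The products $P_{ii}Q_{jj}$ are orthogonal for distinct positions. Since $B_0$ vanishes on $\Omega$ and $T(B)$ vanishes off $\Omega$, it follows that $\mathbb E[P\,T(B)\,Q]=0$. Hence $\mathbb E[P(B-T(B))Q]=B_0$, and convexity gives $\mathbb E\|B-T(B)\|_2\ge\|B_0\|_2$. $\square$
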